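\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{The Price of Asynchronism in the Gaussian Cognitive Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the real Gaussian multiple access channel in which $K$ transmitters share messages and reach a single-antenna receiver with fixed but unknown delays in $\{0,\ldots,\Delta\}$. The gains are known, there is no feedback, and a code must be reliable for all delays. We find the exact capacity region as an optimization over power spectra. For two users, this solves the Gaussian problem of Yemini, Somekh-Baruch and Leshem. Our main result is a closed form. If one message is known to all transmitters, and cooperation raises the synchronous sum capacity by $G$ nats, then it raises the asynchronous sum capacity by $\Delta\ln\cosh(G/\Delta)$ nats, to within $0.83$ bit for all $K$, all $\Delta\geq1$ and all powers. The same function describes the entire region, for every pattern of shared messages, to within $1.33$ bits per message. For transmitters of a fixed equal power and $K\to\infty$, a fixed spread $\Delta$ costs exactly $\Delta$ bits per channel use, and the gain from cooperation passes from unbounded to vanishing when $\Delta$ is of order $(\ln K)^2$.
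\end{abstract}

\section{Introduction}
A transmitter that knows the message of another transmitter can help to deliver it. This idea underlies both the information-theoretic models of cognitive radio and coordinated multipoint (CoMP) transmission. In a Gaussian channel the benefit is coherent combining: $K$ transmitters of power $P$ deliver power $KP$ with independent signals, and $K^2P$ with a common one. Coherent combining requires the signals to arrive together, which separate radios cannot guarantee. It is therefore natural to ask how much of the benefit survives timing errors when the best possible code is used.

The synchronous multiple access channel (MAC) with shared messages was solved by Slepian and Wolf \cite{SW} and by Han \cite{Han}. Its compound discrete memoryless version is treated in \cite{Wiese}. Without shared messages, bounded delays leave the capacity region unchanged \cite{CMP}, and delays comparable to the block length only prevent time sharing \cite{HH}. Fractional delays between independent Gaussian users were analyzed by Verd\'u \cite{Verdu}. The literature on distributed beamforming evaluates array gains, and the rates of particular schemes, under phase and timing errors; see, e.g., \cite{Mudumbai,Xu,Larsson,Bondada}.

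The work closest to ours is that of Yemini, Somekh-Baruch and Leshem \cite{YSL}, who introduced the two-user asynchronous cognitive MAC (ACMAC). For discrete alphabets they gave a multi-letter expression for its capacity region, as well as inner and outer bounds. For the Gaussian channel with two possible delays they derived an inner bound, and evaluated their outer bound under the restriction that the uninformed user sends independent symbols. These bounds do not meet. We know of no later work that determines the Gaussian capacity region, or the dependence of the capacity on the delay spread and the number of transmitters.

We address both questions, for a single-antenna receiver, known gains and worst-case delays. First, we find the exact Gaussian capacity region for any number of users and any pattern of cognition (Theorem~\ref{th:exact}). This step combines known tools, and it leaves a max-min problem over matrix spectra and $(\Delta+1)^K$ delay vectors. Our main contribution is to solve that problem to within an absolute constant (Theorems~\ref{th:sum} and~\ref{th:region}). When one message is known to all, delays in $\{0,\ldots,\Delta\}$ turn a synchronous cooperation gain of $G$ nats into
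\begin{equation}\label{eq:psi}
\psi_\Delta(G)\triangleq\Delta\ln\cosh(G/\Delta),
\end{equation}
up to $0.83$ bit. This is close to $G-\Delta\ln2$ for $\Delta\ll G$, and to $G^2/(2\Delta)$ for $\Delta\gg G$.

To put (\ref{eq:psi}) in perspective, note that the signals are sure to add constructively only in a band of width of order $1/\Delta$. Cooperating in this band alone yields a gain of order $G/\Delta$. Much more is achievable, because the delays cannot weaken the sum at many frequencies at once. We quantify this by a weighted form of Mahler's inequality \cite{Mahler}. The converse draws the delays independently from a distribution that is generated by the Schur--Szeg\H{o} recursion.

Section~\ref{sec:model} defines the channel. Section~\ref{sec:exact} gives its capacity region and specializes it to the model of \cite{YSL}. Section~\ref{sec:closed} presents the closed forms and extends them to a model with fractional delays. Section~\ref{sec:array} treats large arrays, and Section~\ref{sec:conc} concludes. The longer proofs are collected in the Appendix.

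\section{Notations, Definitions, and Assumptions}\label{sec:model}
Rates are in nats per channel use unless stated otherwise; one bit is $\ln2$ nats. We write $[J]=\{1,\ldots,J\}$, $x^+=\max\{x,0\}$ and $R(S)=\sum_{j\in S}R_j$. For a $2\pi$-periodic function $u$, let $\av{u}=\frac1{2\pi}\int_{-\pi}^{\pi}u(\omega)\,d\omega$. A polynomial in $z$ that appears inside $\av{\cdot}$ is evaluated at $z=e^{-i\omega}$. The conjugate transpose is denoted by $*$, and $\mathbf 1$ is the all-ones row vector.

\subsection{The $K$-User Gaussian ACMAC}
There are $J$ independent messages, where $M_j$ is uniform on $\lfloor e^{nR_j}\rfloor$ values. Transmitter $k\in[K]$ knows the messages indexed by a set $\mathcal J_k\subseteq[J]$. It maps them deterministically to a real codeword $(X_{k,1},\ldots,X_{k,n})$ of energy at most $nP_k$, where $P_k>0$. We set $X_{k,t}=0$ for $t\notin[n]$. The receiver observes
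\begin{equation}\label{eq:model}
Y_t=\sum_{k=1}^KX_{k,t-d_k}+Z_t,\qquad 1\leq t\leq n+\Delta,
\end{equation}
where the $Z_t$ are i.i.d.\ $\mathcal N(0,1)$. Known real channel gains and the noise variance are absorbed in the $P_k$.

The delay vector $\mathbf d\in\{0,\ldots,\Delta\}^K$ is constant over the block and is known to no terminal. There is no feedback, and the receiver decodes all messages. A rate vector is achievable if, for some sequence of codes, the supremum over the delays of the average error probability tends to zero as $n\to\infty$. The capacity region $\mathcal C$ is the closure of the achievable set.

\subsection{Other Sets of Delays}
Theorem~\ref{th:exact} is proved in a wider setting. Let $\mathcal F$ be a nonempty compact set of row vectors $f=(f_1,\ldots,f_K)$ of real polynomials $f_k(z)=\sum_{l=0}^Lf_{k,l}z^l$, and let
\begin{equation}\label{eq:filter}
Y_t=\sum_{k=1}^K\sum_{l=0}^Lf_{k,l}X_{k,t-l}+Z_t,\qquad 1\leq t\leq n+L,
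\end{equation}
where $f\in\mathcal F$ is unknown. The channel (\ref{eq:model}) corresponds to $f_{\mathbf d}=(z^{d_1},\ldots,z^{d_K})$. Any other finite set of integer delay vectors is covered as well, after adding a common constant to all delays.\footnote{In \cite{YSL} the symbols outside the block are arbitrary and the receiver observes $n$ outputs. The results are the same under these conventions, since our decoder uses only outputs that are determined by symbols inside the block.}

\section{The Capacity Region of the Gaussian ACMAC}\label{sec:exact}
\subsection{A Spectral Expression for the Capacity Region}
A \emph{spectral allocation} assigns to every nonempty $U\subseteq[J]$ a continuous, $2\pi$-periodic, positive semidefinite $K\times K$ matrix function $\Phi_U(\omega)$ such that
\begin{enumerate}
\item $\Phi_U(-\omega)=\overline{\Phi_U(\omega)}$;
\item row $k$ and column $k$ of $\Phi_U$ vanish unless $U\subseteq\mathcal J_k$;
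\item $\sum_U\av{(\Phi_U)_{kk}}\leq P_k$ for every $k$.
\end{enumerate}
Thus $\Phi_U$ is the spectrum of a signal sent jointly by the transmitters that know all the messages in $U$. For $S\subseteq[J]$ let $\Phi^S=\sum_{U:\,U\cap S\neq\emptyset}\Phi_U$.

\begin{theorem}\label{th:exact}
The capacity region of the channel (\ref{eq:filter}) is the closure of the union, over all spectral allocations, of the sets
\begin{equation}\label{eq:exact}
\Big\{\mathbf R\geq0:\ R(S)\leq\min_{f\in\mathcal F}\tfrac12\av{\ln\left(1+f\Phi^Sf^*\right)}\ \text{ for all } S\subseteq[J]\Big\}.
\end{equation}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. It uses superposition coding as in \cite{SW,Han}, the spectral and compound-channel methods of \cite{CV,RV}, and Hoeffding's orthogonal decomposition \cite{Hoeffding} of the encoders.

\subsection{The Two-User Channel}
The Gaussian ACMAC of \cite{YSL} is $Y_t=X_{1,t-d}+X_{2,t}+Z_t$, where $\mathcal J_1=\{1\}$, $\mathcal J_2=\{1,2\}$, and $d$ lies in a finite set $\mathcal D$. Theorem~\ref{th:exact} gives its capacity region for every $\mathcal D$. For the set $\mathcal D=\{0,1\}$ studied there, the minimization can be carried out.

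\begin{corollary}\label{cor:two}
The capacity region of the two-user Gaussian ACMAC with $\mathcal D=\{0,1\}$ is the closure of the set of nonnegative rate-pairs that satisfy
\begin{align}
R_2&\leq\tfrac12\av{\ln(1+q)},\nonumber\\
R_1+R_2&\leq\tfrac12\av{\ln\left(1+q+s_1+s_2+2\cos(\omega/2)\sqrt{s_1s_2}\right)}\label{eq:two}
\end{align}
for some even continuous functions $s_1,s_2,q\geq0$ on $[-\pi,\pi]$ with $\av{s_1}\leq P_1$ and $\av{s_2+q}\leq P_2$.
\end{corollary}
\begin{IEEEproof}
The spectra $\Phi_{\{2\}}$ and $\Phi_{\{1,2\}}$ involve only transmitter 2. Merging the first into the second decreases no bound in (\ref{eq:exact}), and it makes the bound on $R_1$ redundant. Let $q$ be the merged spectrum. Let $\Phi_{\{1\}}$ have diagonal entries $s_1,s_2$ and upper right entry $c$, so that $|c|\leq\sqrt{s_1s_2}$. The sum-rate bound is
\[
\min_{d\in\{0,1\}}\tfrac12\av{\ln\left(1+q+s_1+s_2+2\,\mathrm{Re}(cz^d)\right)}.
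\]
Bound the minimum by the average over $d$. Concavity of the logarithm and $|1+z|=2\cos(\omega/2)$ then give (\ref{eq:two}). The choice $c=\sqrt{s_1s_2}\,e^{i\omega/2}$ attains (\ref{eq:two}) for both delays. It can be tapered to zero near $\pm\pi$, to make it continuous and periodic, at an arbitrarily small loss.
\end{IEEEproof}

For example, let $P_1=P_2=P\to\infty$. The argument of the logarithm in (\ref{eq:two}) is at most $(1+q+s_1+s_2)(1+\cos(\omega/2))$. By Jensen's inequality, $s_1=s_2=P$ is therefore asymptotically optimal for the sum-rate. The gain of cognition over $\frac12\ln(1+2P)$ tends to $\frac12\av{\ln(1+\cos(\omega/2))}$, which is about $0.341$ bit. In the same limit, the inner bound of \cite[Proposition 2]{YSL} gains $0.114$ bit, and the synchronous channel gains $0.5$ bit.

\section{The Capacity in Closed Form}\label{sec:closed}
We now return to the channel (\ref{eq:model}) with $\Delta\geq1$.

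\subsection{The Sum Capacity}
Suppose that at least one message is known to all the transmitters, as in \cite{YSL}. Define
\begin{equation}\label{eq:ABG}
A=\Big(\sum_k\sqrt{P_k}\Big)^2,\qquad B=\sum_kP_k,\qquad G=\frac12\ln\frac{1+A}{1+B}.
\end{equation}
The synchronous sum capacity is $\frac12\ln(1+A)$. If each transmitter had only a private message, the sum capacity would be $\frac12\ln(1+B)$ for every $\Delta$. Hence $G$ is the synchronous gain of cooperation. Let $C_\Delta$ be the sum capacity of (\ref{eq:model}), and define the asynchronous gain
\[
G_\Delta=C_\Delta-\tfrac12\ln(1+B).
\]

\begin{theorem}\label{th:sum}
Let some message be known to all the transmitters of the channel (\ref{eq:model}). For all $K$, all $\Delta\geq1$ and all powers,
\begin{equation}\label{eq:main}
\Delta\ln\cosh\frac G\Delta\ \leq\ G_\Delta\ \leq\ \Delta\ln\cosh\frac G\Delta+\ln\frac{5\sqrt2}4,
\end{equation}
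where the last term is less than $0.83$ bit. In addition,
\begin{equation}\label{eq:Kbound}
G_\Delta\leq\psi_{\Delta+1}\big(\arcosh\sqrt K\big)\leq\frac{(\ln4K)^2}{8(\Delta+1)}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:sum}, and both of its strategies are explicit. For $0<\lambda\leq1$ let
\begin{equation}\label{eq:w}
w_\lambda(\omega)=\begin{cases}1,&|\sin(\omega/2)|\leq\lambda,\\[2pt]
1-\sqrt{1-\lambda^2/\sin^2(\omega/2)},&\text{otherwise},\end{cases}
\end{equation}
and let $w_0=0$. Take $\lambda=\tanh(G/\Delta)$. At frequency $\omega$, every transmitter spends the fraction $w_\lambda(\omega)$ of its power on a common signal and the rest on an independent one. For $\Delta\gg G$ the fully coherent band is approximately $|\omega|\leq2G/\Delta$. In the converse, the delays are i.i.d.\ with the distribution constructed in Lemma~\ref{lem:law}.

\begin{remark}
Suppose that $W$ symbols are sent per second and that the timing uncertainty is $T\geq1/W$ seconds, so that $\Delta=\lfloor WT\rfloor$. By (\ref{eq:Kbound}), cooperation adds at most $(\ln4K)^2/(8T)$ nats \emph{per second} to the sum capacity, however large the bandwidth and the powers are.
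\end{remark}

\subsection{The Capacity Region for an Arbitrary Pattern of Cognition}
We next allow arbitrary sets $\mathcal J_k$. A \emph{power split} consists of numbers $P_{k,U}\geq0$, for nonempty $U\subseteq[J]$, that vanish unless $U\subseteq\mathcal J_k$ and satisfy $\sum_UP_{k,U}\leq P_k$. Given a power split, let
\[
A_S=\sum_{U:\,U\cap S\neq\emptyset}\Big(\sum_k\sqrt{P_{k,U}}\Big)^2,\qquad
B_S=\sum_{U:\,U\cap S\neq\emptyset}\ \sum_kP_{k,U}.
\]
For $a\geq b\geq0$ put
\[
\Psi_\Delta(a,b)=\frac12\ln(1+b)+\psi_\Delta\Big(\frac12\ln\frac{1+a}{1+b}\Big),
\]
and for real $\delta$ define the region
\[
\mathcal R(\delta)=\bigcup_{\text{power splits}}\Big\{\mathbf R\geq0:\ R(S)\leq\big(\Psi_\Delta(A_S,B_S)+\delta\big)^+\ \text{ for all }S\subseteq[J]\Big\}.
\]
This region involves neither spectra nor a minimization over the delays.

\begin{theorem}\label{th:region}
For all $K$, $J$, sets $\mathcal J_k$, powers and $\Delta\geq1$, the capacity region of (\ref{eq:model}) satisfies
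\begin{equation}\label{eq:region}
\mathcal R\big(-\tfrac12\ln2\big)\subseteq\mathcal C\subseteq\mathcal R\big(\ln\tfrac{5\sqrt2}4\big).
\end{equation}
If $\mathbf R$ lies in the outer region, then the vector with entries $(R_j-\ln\frac52)^+$ lies in the inner region. The gap is thus less than $1.33$ bits per message.
\end{theorem}

See Appendix~\ref{app:region} for the proof. The inner bound is achieved by white Gaussian codebooks whose distribution, for a given power split, does not depend on $\Delta$.

\subsection{Fractional Delays}
The closed form also holds for real delays, if the pulse has finite length and the receiver samples at the symbol rate. Let $\ell\geq1$ be an integer, and let $\varphi$ be a continuous real function that vanishes outside $(-\ell,\ell)$. Assume that $\varphi(0)=1$, that $\varphi$ vanishes at the other integers, and that $\sum_{l\in\mathbb Z}\varphi(l-\tau)=1$ for all real $\tau$. Put $\nu=\max_\tau\sum_l|\varphi(l-\tau)|$. Consider the channel
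\begin{equation}\label{eq:frac}
Y_t=\sum_k\sum_l\varphi(l-\tau_k)X_{k,t-l}+Z_t,\qquad(\tau_1,\ldots,\tau_K)\in[0,\Delta]^K,
\end{equation}
which has the form (\ref{eq:filter}) after a common shift.

\begin{proposition}\label{prop:frac}
For every integer $\Delta\geq1$, the capacity region of (\ref{eq:frac}) contains $\mathcal R(-\kappa)$ and is contained in $\mathcal R(\ln\frac{5\sqrt2}4)$, where $\kappa=(4\ell-\frac52)\ln2+\ln\nu$.
\end{proposition}

This is proved in Appendix~\ref{app:frac}. Rectangular pulses with an integrate-and-dump receiver give $\varphi(x)=(1-|x|)^+$, and then $\kappa$ is $1.5$ bits.

\section{An Example - Large Arrays}\label{sec:array}
For equal powers, the bounds of Theorem~\ref{th:sum} become sharp as the number of transmitters grows. Here, as always, the block length tends to infinity first.

\begin{corollary}\label{cor:array}
Let some message be known to all the transmitters of (\ref{eq:model}), let $P_k=P$ be fixed, and let $K\to\infty$. Then, uniformly in $\Delta\geq1$,
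\begin{equation}\label{eq:ratio}
G_\Delta=\Big(1+O\Big(\frac1{\ln K}\Big)\Big)\,\Delta\ln\cosh\frac{\ln K}{2\Delta}.
\end{equation}
Moreover:
\begin{enumerate}
\item If $\Delta$ is fixed, then $G-G_\Delta\to\Delta\ln2$. That is, asynchronism costs exactly $\Delta$ bits.
\item If $\Delta/\ln K\to\infty$, then $G_\Delta=(1+o(1))(\ln K)^2/(8\Delta)$.
\item If $\Delta/(\ln K)^2\to0$, then $G_\Delta\to\infty$. If $\Delta/(\ln K)^2\to\infty$, then $G_\Delta\to0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $\Gamma=\frac12\ln K$. By (\ref{eq:ABG}), $\Gamma-\frac1{2KP}\leq G\leq\Gamma$. Since $\arcosh\sqrt K\leq\Gamma+\ln2$, Theorem~\ref{th:sum} gives
\begin{equation}\label{eq:sandwich}
\psi_\Delta\Big(\Gamma-\frac1{2KP}\Big)\leq G_\Delta\leq\psi_{\Delta+1}(\Gamma+\ln2)
\end{equation}
for large $K$. On $x>0$, the function $x^{-1}\ln\cosh x$ increases and $x^{-2}\ln\cosh x$ decreases. Hence $\psi_{\Delta+1}\leq\psi_\Delta$, and $\psi_\Delta(y)\leq(y/x)^2\psi_\Delta(x)$ for $y\geq x>0$. Together with (\ref{eq:sandwich}), this proves (\ref{eq:ratio}).

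For fixed $\Delta$ we have $\psi_\Delta(x)=x-\Delta\ln2+o(1)$ as $x\to\infty$. Both sides of (\ref{eq:sandwich}) are then $\Gamma-\Delta\ln2+o(1)$, which proves the first item. The second follows from (\ref{eq:ratio}) and $\ln\cosh x\sim x^2/2$ as $x\to0$. The third follows from (\ref{eq:ratio}), because $\psi_\Delta(\Gamma)$ is within constant factors of $\min\{\Gamma,\Gamma^2/\Delta\}$.
\end{IEEEproof}

The bounds are also close at finite $K$. For $K=1024$ and $P\to\infty$, the synchronous gain is $5$ bits, and Theorem~\ref{th:sum} confines $G_\Delta$ to the following intervals.
\begin{center}
\begin{tabular}{c|cccc}
$\Delta$&$1$&$4$&$16$&$64$\\\hline
$G_\Delta$ (bits)&$[4.00,4.05]$&$[1.93,2.26]$&$[0.53,0.73]$&$[0.13,0.20]$
\end{tabular}
\end{center}

\begin{remark}
Let each delay range over an arbitrary set of $D$ integers. Akhtari and Vaaler \cite[Theorem 1.1]{AV} proved that a nonzero polynomial $V=\sum_{l=0}^{N}c_lz^{m_l}$, with $m_0<\cdots<m_N$, satisfies $|c_l|\leq\binom Nl\exp\av{\ln|V|}$. Sum this over $l$ for $V=\sum_k\sqrt{P_k}z^{d_k}$. By Theorem~\ref{th:exact}, a single common white signal then achieves the rate $\frac12\ln A-(D-1)\ln2$. Hence, for fixed $D$, consecutive delays are asymptotically a worst case in the setting of Corollary~\ref{cor:array}.
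\end{remark}

\section{Conclusion}\label{sec:conc}
We determined the capacity region of the Gaussian MAC with shared messages and unknown bounded integer delays. For delays in $\{0,\ldots,\Delta\}$ we showed that, to within an absolute constant, the effect of asynchronism is the map $G\mapsto\Delta\ln\cosh(G/\Delta)$. A large array of equal transmitters with a common message loses one bit per symbol of a fixed delay spread, and it keeps an unbounded gain as long as the spread is $o((\ln K)^2)$. We have not treated discrete alphabets or several receive antennas. We also do not know whether the lower bound in (\ref{eq:main}) holds for every set of $\Delta+1$ delays.

\appendix
\subsection{Auxiliary lemmas}\label{app:lemmas}
For $0\leq\lambda\leq1$ let $\chi(\lambda)=\int_0^\lambda\artanh s\,ds$. Then $\chi(\tanh\theta)=\theta\tanh\theta-\ln\cosh\theta$ and $\chi(1)=\ln2$. In particular, for $x\geq0$,
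\begin{equation}\label{eq:legendre}
\lambda x-\Delta\chi(\lambda)=\psi_\Delta(x)\qquad\text{when }\lambda=\tanh(x/\Delta).
\end{equation}

The first lemma is the source of the closed-form inner bounds. Its case $\lambda=1$ is Mahler's inequality \cite{Mahler}. Densities of the form $1-w_\lambda$ are known in potential theory, in connection with the extremal problem for polynomials with a prescribed zero \cite{LSV}.

\begin{lemma}\label{lem:weight}
Let $T(\omega)$ be a strictly positive trigonometric polynomial of degree at most $m$. Then for $0\leq\lambda\leq1$,
\[
\tfrac12\av{w_\lambda\ln T}\geq\tfrac\lambda2\ln T(0)-m\chi(\lambda).
\]
\end{lemma}
\begin{IEEEproof}
By the Fej\'er--Riesz theorem, $T(\omega)=|Q(e^{i\omega})|^2$ for a polynomial $Q$ of degree at most $m$. Substitute $x=\cot(\omega/2)$, so that $e^{i\omega}=(x+i)/(x-i)$. The function $(x-i)^mQ\big(\frac{x+i}{x-i}\big)$ is a polynomial in $x$ of degree $m$, with leading coefficient $Q(1)\neq0$. If $\xi_1,\ldots,\xi_m$ are its roots, then
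\begin{equation}\label{eq:roots}
\tfrac12\ln T(\omega)=\tfrac12\ln T(0)+\sum_{l=1}^m\big(\ln|x-\xi_l|-\ln|x-i|\big).
\end{equation}

Fix $s\in(0,1)$ and put $r=\sqrt{1-s^2}/s$. Let $x=\frac r2(u+u^{-1})$, where $u$ is uniform on the unit circle. For complex $\xi$ we can write $x-\xi=\frac r{2u}(u-u_1)(u-u_2)$ with $u_1u_2=1$. By Jensen's formula,
\[
E\ln|x-\xi|=\ln\tfrac r2+\ln\max\{|u_1|,|u_2|\}\geq\ln\tfrac r2.
\]
For $\xi=i$ we have $u_{1,2}=i(1\pm\sqrt{1+r^2})/r$. The larger modulus is $\sqrt{(1+s)/(1-s)}$, and so $E\ln|x-i|=\ln\frac r2+\artanh s$.

The variable $x$ has density $1/(\pi\sqrt{r^2-x^2})$ on $(-r,r)$, and $|d\omega|/2\pi=|dx|/(\pi(1+x^2))$. Put $\sigma=|\sin(\omega/2)|=(1+x^2)^{-1/2}$. The density of $\omega$ with respect to $d\omega/2\pi$ is then
\[
\rho_s(\omega)=\frac{1+x^2}{\sqrt{r^2-x^2}}=\frac s{\sigma\sqrt{\sigma^2-s^2}}\quad\text{if }\sigma>s,
\]
and it is zero otherwise. Taking the expectation of (\ref{eq:roots}), we get
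\begin{equation}\label{eq:arc}
\tfrac12\av{\rho_s\ln T}\geq\tfrac12\ln T(0)-m\artanh s.
\end{equation}
For $\sigma>0$,
\[
\int_0^\lambda\rho_s(\omega)\,ds=1-\frac{\sqrt{(\sigma^2-\lambda^2)^+}}\sigma=w_\lambda(\omega).
\]
Since $\ln T$ is bounded, we may integrate (\ref{eq:arc}) over $s\in(0,\lambda)$ and exchange the integrals. This proves the lemma.
\end{IEEEproof}

The next lemma constructs the delay distribution of the converse. It uses the Schur--Szeg\H{o} recursion with constant coefficients, and (\ref{eq:law}) is an instance of Verblunsky's form of Szeg\H{o}'s theorem \cite{Simon}. We include the short proof.

\begin{lemma}\label{lem:law}
For every $\gamma\geq0$ there is a p.m.f.\ $(p_0,\ldots,p_\Delta)$ such that $p(z)=\sum_lp_lz^l$ satisfies
\begin{equation}\label{eq:law}
\tfrac12\av{\ln\left(1+|p|^2\sinh^2\gamma\right)}=\psi_{\Delta+1}(\gamma).
\end{equation}
\end{lemma}
\begin{IEEEproof}
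The case $\gamma=0$ is trivial. Otherwise let $\theta=\gamma/(\Delta+1)$, $a_0=1$, $b_0=0$, and
\[
a_{m+1}=a_m\cosh\theta+zb_m\sinh\theta,\qquad b_{m+1}=a_m\sinh\theta+zb_m\cosh\theta.
\]
By induction, for $m\geq1$ the polynomials $a_m$ and $b_m$ have nonnegative coefficients and degree at most $m-1$. Also $a_m(0)=\cosh^m\theta$, $a_m(1)=\cosh m\theta$ and $b_m(1)=\sinh m\theta$. Therefore $p=b_{\Delta+1}/\sinh\gamma$ defines a p.m.f.\ on $\{0,\ldots,\Delta\}$.

The recursion gives $|a_{m+1}|^2-|b_{m+1}|^2=|a_m|^2-|z|^2|b_m|^2$. Hence $|a_m|^2-|b_m|^2\geq1$ for $|z|\leq1$, with equality for $|z|=1$. It follows that $a_{\Delta+1}$ has no zero in the closed unit disc, and that $|a_{\Delta+1}|^2=1+|p|^2\sinh^2\gamma$ on the circle. By the mean value property, the left side of (\ref{eq:law}) equals $\ln a_{\Delta+1}(0)=(\Delta+1)\ln\cosh\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem:conv}
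Let $\Phi(\omega)$ be a continuous positive semidefinite $K\times K$ matrix function with $\av{\mathbf1\Phi\mathbf1^*}\leq a$ and $\av{\tr\Phi}\leq b$, where $a\geq b$. Then $I=\min_{\mathbf d}\frac12\av{\ln(1+f_{\mathbf d}\Phi f_{\mathbf d}^*)}$ satisfies
\begin{align}
I&\leq\Psi_\Delta(a,b)+\ln\tfrac{5\sqrt2}4,\label{eq:c1}\\
I&\leq\tfrac12\ln(1+b)+\psi_{\Delta+1}\big(\arcosh\sqrt K\big).\label{eq:c2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\alpha=\mathbf1\Phi\mathbf1^*$ and $\beta=\tr\Phi$. Draw $d_1,\ldots,d_K$ independently from a p.m.f.\ $p$. Then $E[z^{d_k}\bar z^{d_l}]$ equals $|p|^2\leq1$ for $k\neq l$, and equals $1$ for $k=l$. Bounding the minimum by the expectation and using concavity,
\begin{equation}\label{eq:avg}
I\leq\tfrac12\av{\ln\left(|p|^2(1+\alpha)+(1-|p|^2)(1+\beta)\right)}.
\end{equation}

Since $\alpha\leq K\beta$, the argument of the logarithm is at most $(1+\beta)(1+(K-1)|p|^2)$. Jensen's inequality and Lemma~\ref{lem:law}, with $\cosh\gamma=\sqrt K$, yield (\ref{eq:c2}).

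To prove (\ref{eq:c1}), let $x=\frac12\ln\frac{1+a}{1+b}$ and $\mu(\omega)=\max\{\frac{1+\alpha}{1+a},\frac{1+\beta}{1+b}\}$. Then $\av\mu\leq2$, and the argument of the logarithm in (\ref{eq:avg}) is at most
\[
\mu\cdot(1+b)\big(1+(e^{2x}-1)|p|^2\big).
\]
Jensen's inequality and Lemma~\ref{lem:law}, now with $\cosh\gamma=e^x$, give
\[
I\leq\tfrac12\ln2+\tfrac12\ln(1+b)+\psi_{\Delta+1}(\gamma).
\]
Finally, $\gamma\leq x+\ln2$, and the convexity of $\ln\cosh$ implies
\[
\psi_{\Delta+1}(x+\ln2)\leq\Delta\ln\cosh(x/\Delta)+\ln\cosh(\ln2)=\psi_\Delta(x)+\ln\tfrac54.
\]
This proves (\ref{eq:c1}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}
\begin{IEEEproof}[Achievability]
Let $\mathbf R$ belong to the set (\ref{eq:exact}). Call $S$ \emph{active} if it is nonempty and $R_j>0$ for all $j\in S$. A message of rate zero takes a single value, so two distinct message vectors always differ in an active set. Multiply the spectra by $1-\epsilon$ and the rates by $1-2\epsilon$, where $\epsilon>0$ is arbitrarily small. The power constraints become strict. By concavity, there is also an $\eta>0$ such that
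\begin{equation}\label{eq:slack}
R(S)+4\eta\leq\tfrac12\av{\ln(1+f\Phi^Sf^*)}\quad\text{for all active }S\text{ and all }f\in\mathcal F.
\end{equation}

\textbf{Codebook Generation:}
For every nonempty $U$ and every value of $m_U=(m_j)_{j\in U}$, draw independently a length-$n$ segment $\mathbf X_U(m_U)$ of a real, zero-mean, stationary, $K$-dimensional Gaussian process with spectrum $\Phi_U$. Call a message vector $m$ \emph{regular} if each $\mathbf X_U(m_U)$ has energy at most $n\sum_kP_k$.

\textbf{Encoding:}
Transmitter $k$ sends the $k$th component of $\sum_U\mathbf X_U(m_U)$, which depends only on messages that it knows. If this codeword violates its power constraint, it sends zeros instead.

\textbf{Decoding:}
Let $\mathcal G\subseteq\mathcal F$ be a finite $\delta$-net, where $\delta$ is chosen below. The decoder keeps $\mathbf y=(y_{L+1},\ldots,y_n)$. For $g\in\mathcal G$, let $\mathbf r_S$ be $\mathbf y$ minus the response of the filter $g$ to $\sum_{U:\,U\cap S=\emptyset}\mathbf X_U(m_U)$. Let $\Sigma_{S,g}$ be the Toeplitz covariance matrix of order $n-L$ with spectrum $1+g\Phi^Sg^*$. Define
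\[
\iota_{S,g}(m,\mathbf y)=\tfrac12\ln\det\Sigma_{S,g}+\tfrac12\mathbf r_S^T\Sigma_{S,g}^{-1}\mathbf r_S-\tfrac12\|\mathbf r_\emptyset\|^2.
\]
The decoder looks for a unique regular $m$ for which some $g\in\mathcal G$ satisfies $\iota_{S,g}(m,\mathbf y)>n(R(S)+2\eta)$ for all active $S$.

\textbf{Analysis of the Probability of Error:}
Let $M$ be the transmitted message vector. Let $\mathbf Y^f$ be the retained output under the filter $f$ when no codeword is replaced by zeros. We use the same messages, codebook and noise $\mathbf Z$ for all $f$. Consider the following events.
\begin{itemize}
\item $\mathcal E_1$: $M$ is regular, its codewords meet the power constraints, and $\|\mathbf Z\|^2\leq2n$.
\item $\mathcal E_2$: $\iota_{S,g}(M,\mathbf Y^g)>n(R(S)+3\eta)$ for all $g\in\mathcal G$ and all active $S$.
\item $\mathcal E_3$: $\iota_{S,g'}(m,\mathbf Y^g)\leq n(R(S)+\eta)$ for all $g,g'\in\mathcal G$, all active $S$, and all $m$ that differ from $M$ exactly in $S$.
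\end{itemize}

The spectra are bounded, so the law of large numbers gives $\Pr(\mathcal E_1)\to1$. In $\iota_{S,g}(M,\mathbf Y^g)$, both quadratic forms are chi-square with $n-L$ degrees of freedom, so their difference is $o(n)$ in probability. By Szeg\H{o}'s limit theorem, $n^{-1}\ln\det\Sigma_{S,g}\to\av{\ln(1+g\Phi^Sg^*)}$. Hence $\Pr(\mathcal E_2)\to1$ by (\ref{eq:slack}).

Next, let $m$ differ from $M$ exactly in $S$. For the filter $g'$ we have $\mathbf r_\emptyset=\mathbf r_S-\mathbf V$, where $\mathbf V\sim\mathcal N(0,\Sigma_{S,g'}-\mathrm I)$ is independent of $\mathbf r_S$. The quantity $\exp\iota_{S,g'}$ is the $\mathcal N(0,\mathrm I)$ density at $\mathbf r_S-\mathbf V$ divided by the $\mathcal N(0,\Sigma_{S,g'})$ density at $\mathbf r_S$. Its expectation is therefore $1$. Markov's inequality and the union bound give $\Pr(\mathcal E_3^c)\leq2^J|\mathcal G|^2e^{-n\eta}$.

Suppose that all three events occur. Let $f\in\mathcal F$, and let $g\in\mathcal G$ be within $\delta$ of $f$. Then $\|\mathbf Y^f-\mathbf Y^g\|=O(\delta\sqrt n)$. For a regular $m$, all the vectors $\mathbf r_S$ have norm $O(\sqrt n)$, and the matrices $\Sigma_{S,g'}^{-1}$ have norm at most $1$. Thus
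\[
|\iota_{S,g'}(m,\mathbf Y^f)-\iota_{S,g'}(m,\mathbf Y^g)|\leq c_0\delta n,
\]
where $c_0$ depends only on $\mathcal F$, $J$ and the powers. Choose $\delta<\eta/c_0$. By $\mathcal E_2$ and $\mathcal E_3$, the decoder is then correct for all $f\in\mathcal F$ simultaneously. Averaging over the codebook shows that there are deterministic codes whose error probability vanishes uniformly in $f$.
\end{IEEEproof}

\begin{IEEEproof}[Converse]
Let $\mathbf X$ be the $K\times n$ array of inputs of a code. Its Hoeffding decomposition \cite{Hoeffding} is
\[
\mathbf X=\sum_{U\subseteq[J]}\mathbf X_U,\qquad\mathbf X_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}E[\mathbf X|M_{U'}].
\]
The term $\mathbf X_U$ is a function of $M_U$, and its average over any one message in $U$ is zero. Consequently, distinct terms are uncorrelated, and
\begin{equation}\label{eq:anova}
\mathbf X-E[\mathbf X|M_{S^c}]=\sum_{U:\,U\cap S\neq\emptyset}\mathbf X_U.
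\end{equation}
Row $k$ of $\mathbf X$ depends only on $M_{\mathcal J_k}$, so row $k$ of $\mathbf X_U$ vanishes unless $U\subseteq\mathcal J_k$.

Let $N=n+L$, and let $\hat X_U(\omega)=\sum_t\mathbf X_{U,t}e^{-i\omega t}$, where $\mathbf X_{U,t}$ is column $t$ of $\mathbf X_U$. By Parseval's identity, the matrices $\Phi_U=N^{-1}E[\hat X_U\hat X_U^*]$, $U\neq\emptyset$, form a spectral allocation. It does not depend on $f$.

Fix $f$ and $S$, and let $\Sigma$ be the covariance matrix of $\tilde{\mathbf Y}=\mathbf Y-E[\mathbf Y|M_{S^c}]$. For a reliable sequence of codes, Fano's inequality and the Gaussian bound on differential entropy give
\[
n(R(S)-\epsilon_n)\leq h(\mathbf Y|M_{S^c})-h(\mathbf Z)\leq h(\tilde{\mathbf Y})-h(\mathbf Z)\leq\tfrac12\ln\det\Sigma,
\]
where $\epsilon_n\to0$ uniformly in $f$ and $S$. By (\ref{eq:anova}),
\[
\frac1NE\Big|\sum_{t=1}^N\tilde Y_te^{-i\omega t}\Big|^2=1+f\Phi^Sf^*.
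\]
Apply Hadamard's inequality to $\Sigma$ in the orthonormal Fourier basis with frequencies $\omega+2\pi l/N$, $0\leq l<N$, and average over $\omega$. This yields $\ln\det\Sigma\leq N\av{\ln(1+f\Phi^Sf^*)}$. Hence the vector with entries $\frac nN(R_j-\epsilon_n)^+$ belongs to the set (\ref{eq:exact}). It converges to $\mathbf R$ as $n\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:sum}}\label{app:sum}
\begin{IEEEproof}[Achievability]
Let message $1$ be known to all the transmitters, and give the other messages rate zero. Put $v=(\sqrt{P_1},\ldots,\sqrt{P_K})^T$ and $\lambda=\tanh(G/\Delta)$. Use the spectral allocation whose only nonzero member is
\[
\Phi_{\{1\}}=w_\lambda\,vv^T+(1-w_\lambda)\,\mathrm{diag}(P_1,\ldots,P_K).
\]
Fix $\mathbf d$, and let $T=(1+|f_{\mathbf d}v|^2)/(1+B)$. This is a strictly positive trigonometric polynomial in $\omega$ of degree at most $\Delta$. Moreover, $T(0)=e^{2G}$ for every $\mathbf d$. We have
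\[
1+f_{\mathbf d}\Phi_{\{1\}}f_{\mathbf d}^*=(1+B)\big(w_\lambda T+1-w_\lambda\big).
\]
Therefore,
\begin{align*}
\tfrac12\av{\ln\left(1+f_{\mathbf d}\Phi_{\{1\}}f_{\mathbf d}^*\right)}-\tfrac12\ln(1+B)
&\stackrel{(a)}{\geq}\tfrac12\av{w_\lambda\ln T}\\
&\stackrel{(b)}{\geq}\lambda G-\Delta\chi(\lambda)\stackrel{(c)}{=}\psi_\Delta(G),
\end{align*}
where (a) uses the concavity of the logarithm, (b) is Lemma~\ref{lem:weight}, and (c) is (\ref{eq:legendre}). Theorem~\ref{th:exact} now gives the lower bound in (\ref{eq:main}).
\end{IEEEproof}

\begin{IEEEproof}[Converse]
Take any spectral allocation and let $\Phi=\Phi^{[J]}$. The matrix $\av\Phi$ is positive semidefinite and its $k$th diagonal entry is at most $P_k$. Its $(k,l)$ entry is therefore at most $\sqrt{P_kP_l}$ in modulus, so $\av{\mathbf1\Phi\mathbf1^*}\leq A$ and $\av{\tr\Phi}\leq B$. Theorem~\ref{th:exact} and Lemma~\ref{lem:conv} give the upper bound in (\ref{eq:main}) and the first inequality in (\ref{eq:Kbound}). The second inequality follows from $\ln\cosh x\leq x^2/2$ and $\arcosh\sqrt K\leq\frac12\ln4K$.
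\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:region}}\label{app:region}
\begin{IEEEproof}
For the inner bound, fix a power split, let $v_U=(\sqrt{P_{1,U}},\ldots,\sqrt{P_{K,U}})^T$, and take the constant spectra
\begin{equation}\label{eq:white}
\Phi_U=\tfrac12v_Uv_U^T+\tfrac12\mathrm{diag}(P_{1,U},\ldots,P_{K,U}).
\end{equation}
Fix $S$ and $f=f_{\mathbf d}$, and define
\begin{equation}\label{eq:TS}
T=\frac{1+\sum_{U:\,U\cap S\neq\emptyset}|fv_U|^2}{1+B_S},\qquad x=\frac12\ln\frac{1+A_S}{1+B_S}.
\end{equation}
Then $1+f\Phi^Sf^*=\frac12(1+B_S)(1+T)$. The trigonometric polynomial $T$ is strictly positive, has degree at most $\Delta$, and satisfies $T(0)=e^{2x}$. Let $\lambda=\tanh(x/\Delta)$. Since $0\leq w_\lambda\leq1$, we have $\ln(1+T)\geq w_\lambda\ln T$. Lemma~\ref{lem:weight} and (\ref{eq:legendre}) give
\[
\tfrac12\av{\ln(1+f\Phi^Sf^*)}\geq\Psi_\Delta(A_S,B_S)-\tfrac12\ln2.
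\]
The left side is also nonnegative. Here $\lambda$ enters only the analysis, so the single allocation (\ref{eq:white}) serves all $S$ and $\mathbf d$. The inner bound follows from Theorem~\ref{th:exact}.

For the outer bound, take any spectral allocation and define a power split by $P_{k,U}=\av{(\Phi_U)_{kk}}$. The argument of Appendix~\ref{app:sum}, applied to each $\Phi_U$, gives $\av{\mathbf1\Phi^S\mathbf1^*}\leq A_S$ and $\av{\tr\Phi^S}=B_S\leq A_S$. By (\ref{eq:c1}), the set (\ref{eq:exact}) lies in $\mathcal R(\ln\frac{5\sqrt2}4)$. This region is closed, since the power splits form a compact set and $\Psi_\Delta$ is continuous. Hence it contains $\mathcal C$.

Finally, the two constants in (\ref{eq:region}) differ by $\ln\frac52$. If $R_j'=(R_j-\ln\frac52)^+$, then for each $S$ either $R'(S)=0$ or $R'(S)\leq R(S)-\ln\frac52$. This proves the last claim of the theorem.
\end{IEEEproof}

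\subsection{Proof of Proposition~\ref{prop:frac}}\label{app:frac}
\begin{IEEEproof}
Integer values of the $\tau_k$ reproduce (\ref{eq:model}), so the outer bound follows from Theorems~\ref{th:exact} and~\ref{th:region}.

For the inner bound, use (\ref{eq:white}) and (\ref{eq:TS}) with $f_k=\sum_l\varphi(l-\tau_k)z^l$. Since $f_k(1)=1$, we still have $T(0)=e^{2x}$. All taps lie in $\{1-\ell,\ldots,\Delta+\ell-1\}$, so $T$ has degree at most $\Delta+2\ell-2$. Now
\[
1+f\Phi^Sf^*=\tfrac12(1+B_S)(T_0+T),\qquad T_0=\frac{1+\sum_{U:\,U\cap S\neq\emptyset}\sum_kP_{k,U}|f_k|^2}{1+B_S}.
\]
Each $f_k$ has at most $2\ell$ consecutive taps, so $T_0$ has degree at most $2\ell-1$. Also $T_0(0)=1$, $0<T_0\leq\nu^2$ and $\nu\geq1$, which gives $T_0+T\geq\nu^{-2}T_0(1+T)$.

Lemma~\ref{lem:weight} with $\lambda=1$ yields $\frac12\av{\ln T_0}\geq-(2\ell-1)\ln2$. With $\lambda=\tanh(x/\Delta)$ and $\chi(\lambda)\leq\ln2$, it yields
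\[
\tfrac12\av{\ln(1+T)}\geq\lambda x-(\Delta+2\ell-2)\chi(\lambda)\geq\psi_\Delta(x)-(2\ell-2)\ln2.
\]
Adding these bounds, we obtain $\frac12\av{\ln(1+f\Phi^Sf^*)}\geq\Psi_\Delta(A_S,B_S)-\kappa$. The set of filters is compact because $\varphi$ is continuous, so Theorem~\ref{th:exact} completes the proof.
\end{IEEEproof}

\end{document}
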